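# Norm and Dimensionality in Linear Prediction: The Learning Curve of Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples does it take to learn a linear predictor of norm $B$ in $d$ dimensions? Standard theory offers one bound based on the norm and another based on the dimensionality. We determine the minimax answer for every convex loss and every noise level, up to universal constant factors in the parameters and with no logarithmic gap. It is an explicit supremum over points on the graph of the loss, and a single estimator attains it. For least squares, the learning curve has four regimes. For other common losses, norm and dimensionality act together in regimes that neither standard bound describes. For example, the sample complexity of the hinge loss is $\Theta(B\min\{B,\sqrt d\}/\varepsilon^2)$.

## 1. Introduction

The excess risk of a linear predictor can be controlled in two ways. Arguments based on Rademacher complexity (Bartlett & Mendelson, 2002) or stability (Bousquet & Elisseeff, 2002) use the *norm* and typically give a rate of $1/\sqrt n$. Arguments based on curvature (Koren & Levy, 2015) use the *dimensionality* and give a rate of $d/n$. Liang & Srebro (2010) asked how the excess risk really depends on $n$, $B$ and $d$ jointly. In two Gaussian problems with the squared loss, they found that the learning curve passes through several regimes, and they conjectured four regimes for regularized least squares. They left more general settings open. Is the learning curve always the lower envelope of the familiar bounds, and if not, what determines it?

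We answer this question for an arbitrary convex loss, assuming only that the inputs are bounded. Section 2 gives a formula for the minimax sample complexity, with matching upper and lower bounds. Section 3 evaluates it for the hinge loss and the losses $|t-y|^q$. Least squares has four regimes, and the last one closes a gap left by Shamir (2015) and Vaškevičius & Zhivotovskiy (2023). The hinge loss and the losses with $q<2$ have a *mixed regime*, in which the sample complexity grows as a fractional power of $d$.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $x_\pm=\max\{\pm x,0\}$, and $\ell'$ for the right derivative of a convex function $\ell$. The letters $c$ and $C$ denote positive universal constants. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. In Section 3, constants may depend on $q$.

## 2. Linear Prediction with a Convex Loss

### 2.1. Setup

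Each label $y$ specifies a convex loss $\ell_y:\mathbb R\to[0,\infty)$. We assume that $\ell_y(t)$ is jointly measurable and that its slopes are bounded on bounded intervals, uniformly in $y$. Let $\mathcal L$ be the family of these losses. Negating an input replaces $\ell(t)$ by $\ell(-t)$, so we may take $\mathcal L$ to be closed under this reflection.

For a distribution of $(X,Y)$ with $X\in\mathbb R^d$ and $\|X\|\le1$, define
$$R(\beta)=\mathbb E\,\ell_Y(\langle\beta,X\rangle),\qquad R_B^*=\min_{\|\beta\|\le B}R(\beta).$$
A problem specification $\Psi=(B,d,L)$ consists of a norm, a dimensionality and a noise level. It describes all distributions for which $R^*_B$ is finite and at most $L$. We allow $L=\infty$. Our object of study is the minimax excess risk from $n\ge1$ i.i.d. examples:
$$E_n(\Psi)=\inf_{\|\hat\beta\|\le2B}\ \sup_{R_B^*\le L}\ \big[\mathbb ER(\hat\beta)-R_B^*\big].\tag{1}$$
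Allowing the estimator norm $2B$ only strengthens the lower bound. The upper bound uses this freedom only when $L<\infty$.

### 2.2. Preliminary Analysis

Put $v=B^2/d$. Given $\eta>0$ and a sample with inputs $X_i$ and losses $\ell_i$, let $\rho$ be the density proportional to $e^{-F}$ on the ball of radius $B$, where
$$F(\beta)=\eta\sum_i\ell_i(\langle\beta,X_i\rangle)+\frac{\|\beta\|^2}{2v}.\tag{2}$$
The mode of $\rho$ is a regularized empirical risk minimizer. Our estimator $\hat\beta^\eta$ is the *mean* of $\rho$. The following lemma holds for every sample and requires no smoothness.

**Lemma 1.** *Let $\beta\sim\rho$, $T_i=\langle\beta,X_i\rangle$ and $G_i=\ell_i'(T_i)$. Let $\|\beta^*\|\le B$ and $S^*=\sum_i\ell_i(\langle\beta^*,X_i\rangle)$. Then*
$$\sum_i\operatorname{Cov}(T_i,G_i)\le\frac d\eta,\qquad \sum_i\mathbb E\ell_i(T_i)\le S^*+\frac{3d}{2\eta},\qquad\sum_i\mathbb E[T_iG_i]\le\frac d\eta .$$
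*If $\|\beta^*\|\le B/2$, then also $\sum_i\mathbb E[T_iG_i]\ge-2S^*-3d/\eta$.*

*Proof.* Let $\kappa$ be $B$ times the surface integral of $\rho$ over the boundary of the ball. For $\|z\|\le B$, the divergence theorem applied to $(\beta-z)\rho(\beta)$ gives
$$\mathbb E\langle\nabla F(\beta),\beta-z\rangle\le d-(1-\|z\|/B)\kappa,$$
with equality at $z=0$.

Taking $z=\mathbb E\beta$ gives the first claim. Taking $z=\beta^*$ and using convexity gives
$$\mathbb EF(\beta)\le F(\beta^*)+d-(1-\|\beta^*\|/B)\kappa.$$
This implies the second claim. Since $F\ge0$, it also implies $\kappa\le2\eta S^*+3d$ when $\|\beta^*\|\le B/2$. Finally, $z=0$ gives
$$\eta\sum_i\mathbb E[T_iG_i]=d-\kappa-\mathbb E\|\beta\|^2/v\in[-\kappa,d].\qquad\square$$

### 2.3. Minimax Analysis

The sample complexity can be read off from the graphs of the losses, as follows.

**Definition 1 (Critical Sample Size).** *Let $L\in(0,\infty]$. An* operating point *is a triple $(\ell,t,g)$ with $\ell\in\mathcal L$, $|t|\le B$ and $g\in\partial\ell(t)$. Its* pull *is $tg$. With suprema over operating points, set*
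$$b=1+\frac{\ell(t)}L,\qquad M_\pm=\sup\frac{\pm tg}{b},\qquad M=\min\{M_+,M_-\}.$$
*For an accuracy $0<\varepsilon\le M$ and a width $\delta\in(0,B]$, set*
$$a=\varepsilon\Big(b+\frac{|tg|}M\Big),\qquad D=\frac{\ell(t+\delta)+\ell(t-\delta)}2-\ell(t).$$
*Call $\delta$* admissible *if $|g|\delta\ge a$. The critical sample size is*
$$\mathcal N_\varepsilon(\Psi)=\sup\ \frac{g^2\min\{B^2,\ d\delta^2\}}{\varepsilon\,\big(a+\min\{D,|g|\delta\}\big)},\tag{3}$$
*where the supremum is over operating points and admissible widths, and $\sup\emptyset=0$.*

**Theorem 1.** *There are universal constants $c,C$ for which the following holds. Let $d\ge2$, suppose that $\ell(t)\le L$ at some operating point, and let $0<\varepsilon\le c\min\{L,M\}$.*

*(a) If $n\ge\mathcal N_\varepsilon(B,d,L)$, then $E_n(B/2,d,L)\le C\varepsilon$. This is achieved by $\hat\beta^\eta$ with $\eta=10^{-6}d/((n+1)\varepsilon)$. If $L=\infty$, this estimator, whose norm is at most $B$, also satisfies $\mathbb ER(\hat\beta^\eta)\le R_B^*+C\varepsilon$.*

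*(b) If $n\le\mathcal N_\varepsilon(B,d,L)/200$, then $E_n(9B,d,7L)\ge\varepsilon/16$.*

We interpret the formula before proving the theorem. The pull of an example is the derivative of its loss under a rescaling of the predictor. At an unconstrained optimum the pulls cancel, and $M$ measures how much pull is available in each direction. Hence $p=\varepsilon/a$ is, up to constants, the largest share of the data that can sit at an operating point while respecting both this balance and the noise level. Three kinds of behavior result:

- **Norm Regime:** The loss is nearly linear over a width $B/\sqrt d$ around the worst operating point. Then (3) is of order $pg^2B^2/\varepsilon^2$, the gradient variance times the squared norm over $\varepsilon^2$.
- **Dimension Regime:** Curvature is felt at a width below $B/\sqrt d$. For a smooth loss, (3) is then of order $dg^2/(\varepsilon\ell''(t))$, as in parametric asymptotics.
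- **Mixed Regime:** The worst operating point moves with $B$, $d$ and $\varepsilon$, keeping the two terms of the minimum equal over a whole range of parameters.

### 2.4. Upper Bound

*Proof of Theorem 1(a).* Put $N=n+1$ and $\theta=10^{-6}$, so that $\eta=\theta d/(N\varepsilon)$. Adding one example tilts a one-dimensional marginal of $\rho$. The main step is to bound the effect of this tilt by the quantities in Lemma 1.

**Lemma 2.** *Let $\pi$ be a density supported in $[-B,B]$, with mean $t$, such that $\pi(u)e^{u^2/2v}$ is log-concave. Let $\ell\in\mathcal L$, let $T$ have density proportional to $e^{-\eta\ell}\pi$, and let $G=\ell'(T)$. Under the hypotheses of Theorem 1(a),*
$$\ell(t)-\mathbb E\ell(T)\lesssim\operatorname{Cov}(T,G)+\varepsilon\Big(1+\frac{\mathbb E\ell(T)}L+\frac{\mathbb E|TG|}M\Big).\tag{4}$$

*Proof.* Fix $g\in\partial\ell(t)$, and let $a$ and $b$ refer to the operating point $(\ell,t,g)$. Write
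$$\Delta=t-\mathbb ET,\qquad\Gamma=g\Delta,\qquad K=\operatorname{Cov}(T,G)\ge0,\qquad f=\mathbb EG_+.$$
By convexity, the left side of (4) is at most $\Gamma$. We may assume $\Gamma>0$ and, by reflection, that $g>0$ and $\Delta>0$.

*Step 1: Reduction.* We have $K=\mathbb E[(G-\ell'(\mathbb ET))(T-\mathbb ET)]$, with a nonnegative integrand. Moreover $\ell'(\mathbb ET)\le g$, and $G>g$ implies $T\ge t$. Therefore
$$K\ge\mathbb E\big[(G-g)_+(\Delta+|T-t|)\big].\tag{5}$$
If $f>2g$, this gives $\Gamma\le K$ and we are done. Assume from now on that $f\le2g$.

Both $G_+$ and $G-G_+$ are nondecreasing in $T$, so $0\le\operatorname{Cov}(T,G_+)\le K$. Since $f\,\mathbb ET=\mathbb E[TG_+]-\operatorname{Cov}(T,G_+)$, we obtain
$$|t|f\le\mathbb E|TG|+K+2\Gamma.$$
Also $b\le1+(\mathbb E\ell(T)+\Gamma)/L$. It therefore suffices to prove
$$\Gamma\lesssim K+\varepsilon b+\varepsilon|t|f/M,\tag{6}$$
with a constant independent of $c\le1/2$. Indeed, after the last two bounds are substituted into (6), the multiples of $\Gamma$ on the right can be absorbed by taking $c$ small. Note that $af/g\le2\varepsilon b+\varepsilon|t|f/M$, so the bound $\Gamma\lesssim K+af/g$ implies (6).

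*Step 2: The size of the shift.* On the interior of the support, define the Stein kernel
$$h(u)=\frac1{\pi(u)}\int_u^\infty(z-t)\pi(z)\,dz\ge0.$$
Let $Z\sim\pi$ have distribution function $\Pi$ and variance $s^2$. Hoeffding's identity states that, for Lipschitz $\phi$ and $\psi$,
$$\operatorname{Cov}(\phi(Z),\psi(Z))=\iint\phi'(z)\psi'(u)\big[\Pi(\min\{z,u\})-\Pi(z)\Pi(u)\big]\,dz\,du.$$
The bracket is nonnegative, and its integral over $z$ is $h(u)\pi(u)$.

Take $\psi\propto e^{-\eta\ell}$ to be the density ratio of $T$ to $Z$. With $\phi(z)=z$ we get $\Delta=\eta\mathbb E[h(T)G]$. Taking the supremum over 1-Lipschitz $\phi$ bounds the Wasserstein-1 distance $W$ between $T$ and $Z$ by $\eta\mathbb E[h(T)|G|]$. Since $\Delta>0$,
$$\Delta\le\eta\mathbb E[h(T)G_+],\qquad\Delta\le W\le2\eta\mathbb E[h(T)G_+].\tag{7}$$

We use three standard facts about log-concave densities (Lovász & Vempala, 2007): $\pi\le1/s$, $\pi(t)\ge1/(8s)$, and each side of $t$ has mass at least $1/e$. We claim that
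$$h(u)\le v,\qquad h(u)\le8s(8s+|u-t|).\tag{8}$$

For the first bound, let $U=-\log\pi$. Since $U'(z)-z/v$ is nondecreasing,
$$h(u)\pi(u)/v=\operatorname{Cov}(Z/v,1_{Z>u})\le\operatorname{Cov}(U'(Z),1_{Z>u})\le\pi(u).$$
The last step integrates $U'\pi=-\pi'$ and drops nonpositive boundary terms.

For the second bound, take $u\ge t$; the other side is symmetric. By log-concavity $(1-\Pi)/\pi$ is nonincreasing, so $1-\Pi\le8s\pi$ to the right of $t$. Now apply this inequality in
$$h(u)\pi(u)=(u-t)(1-\Pi(u))+\int_u^\infty(1-\Pi).$$

In particular, $s^2=\mathbb Eh(Z)\le v$ and $\Delta\le\eta vf$.

*Step 3: Large slopes.* Put $\lambda=N\varepsilon/B^2$, so that $\eta v=\theta/\lambda$. Since $N\ge\mathcal N_\varepsilon$, every admissible $\delta$ satisfies
$$g^2\min\{B^2,d\delta^2\}\le N\varepsilon\big(a+\min\{D,g\delta\}\big)\le2N\varepsilon g\delta.\tag{9}$$

Suppose $g>3\lambda\sqrt v$, and take $\delta=\min\{B,g/(3\lambda)\}\ge\sqrt v$. The left side of (9) is then $g^2B^2\ge3N\varepsilon g\delta$. So $\delta$ is not admissible, that is, $g\delta<a$.

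If $\delta=g/(3\lambda)$, then $\Gamma\le\theta gf/\lambda\le3\theta af/g$. If $\delta=B$, then $gB<a\le\varepsilon b+gB/2$, so $\Gamma\le2Bg\le4\varepsilon b$. In both cases (6) holds.

*Step 4: Small slopes.* Suppose $g\le3\lambda\sqrt v$, so that $\eta gs\le\eta g\sqrt v\le3\theta$. If $\eta K\ge\theta$, then $\Gamma\le2\eta vg^2\le18\theta^2/\eta\le K$. So assume $\eta K<\theta$.

Use $G_+\le g+(G-g)_+$ together with (5), (8), $\mathbb E|T-t|\le s+W$ and $\mathbb E(G-g)_+\le2g$. This gives
$$\mathbb E[h(T)G_+]\le200gs^2+8gsW+8sK.$$
Insert this into (7). Since $16\eta gs\le1/2$,
$$W\le800\eta gs^2+32\eta sK\le s/120.\tag{10}$$

Take $\delta=s/10$. Each of the events $Z\ge t+2\delta$ and $Z\le t-2\delta$ has probability at least $1/e-1/5\ge1/6$. By (10) and Markov's inequality under an optimal coupling, each of $T>t+\delta$ and $T<t-\delta$ has probability at least $1/12$. Hence $f\ge g/12$. With an independent copy $(\tilde T,\tilde G)$, we also get
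$$K=\tfrac12\mathbb E(T-\tilde T)(G-\tilde G)\ge\frac{2\delta\,(\ell'(t+\delta)-\ell'(t-\delta))}{144}\ge\frac D{36}.$$

If $\delta$ is admissible, then (9) and $d\delta^2\le B^2$ give $\eta g^2\delta^2\le\theta(a+D)$. Otherwise $g\delta<a$, and $\eta g^2\delta^2\le\theta a$. In either case, (10) yields
$$\Gamma\le gW\lesssim\eta g^2\delta^2+K\lesssim a+K\lesssim af/g+K.$$
This proves (6). $\square$

We now average (4) over a sample of size $N$. Let $\beta^*$ minimize $R$ over the ball of radius $B/2$, or of radius $B$ if $L=\infty$.

For each $i$ with $X_i\ne0$, let $\pi$ be the law of $\langle\beta,X_i\rangle$ under the density $\rho$ built without example $i$. Marginals of log-concave functions are log-concave (Prékopa, 1973), and $\|X_i\|\le1$, so $\pi$ satisfies the hypothesis of Lemma 2. Its mean is the leave-one-out prediction at $X_i$, whose expected loss is $\mathbb ER(\hat\beta^\eta)$. Its tilt by $e^{-\eta\ell_i}$ is the law of $T_i$ in Lemma 1. If $X_i=0$, then (4) is trivial.

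Let $\bar K$, $\bar\ell$ and $P_\pm$ be the averages of $\operatorname{Cov}(T_i,G_i)$, $\mathbb E\ell_i(T_i)$ and $\mathbb E(T_iG_i)_\pm$ over $i$ and over the sample. Then
$$\mathbb ER(\hat\beta^\eta)-\bar\ell\lesssim\bar K+\varepsilon\Big(1+\frac{\bar\ell}L+\frac{P_++P_-}M\Big).\tag{11}$$
For small $c$, Lemma 1 gives
$$\bar K\le\frac\varepsilon\theta,\qquad\bar\ell\le R(\beta^*)+\frac{3\varepsilon}{2\theta}\le2L,\qquad-3L\le P_+-P_-\le\frac\varepsilon\theta\le M.$$
The definition of $M_\pm$ gives $P_\pm\le3M_\pm$. Consequently,
$$P_+\le4M,\qquad P_-\le P_++3\min\{M_-,L\}.$$

It remains to show that $\min\{M_-,L\}\le3M$. Take an operating point with $tg<0$, and let $\tilde g\in\partial\ell(-t)$. By convexity, the pull $P=-t\tilde g$ satisfies $P\ge|tg|$ and $\ell(-t)\le\ell(t)+2P$. Hence
$$\frac1{M_+}\le\frac{1+\ell(-t)/L}{P}\le\frac b{|tg|}+\frac2L.$$
Optimizing over the operating point gives $1/M_+\le1/M_-+2/L$, which implies the claim.

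The right side of (11) is therefore $O(\varepsilon)$, and $\mathbb ER(\hat\beta^\eta)\le R(\beta^*)+C\varepsilon$. $\square$

### 2.5. Lower Bound

*Proof of Theorem 1(b).* We use one coordinate to hold predictions near a chosen operating point, and $k$ further coordinates to hide random signs.

Fix $\ell\in\mathcal L$, numbers $p,\alpha\in(0,1]$, a center $|\tau|\le2B$, a width $\delta$, and an integer $1\le k\le d-1$ with $k\delta^2\le B^2$. Let $e_0,\dots,e_k$ be orthonormal. For $\omega\in\{\pm1\}^k$, generate an example as follows:

- With probability $p$, draw $j$ uniformly from $\{1,\dots,k\}$ and a sign $\zeta$ with mean $\alpha\omega_j$. The input is $(\tau e_0-\zeta\delta\sqrt k\,e_j)/(3B)$ and the loss is $\ell$.
- Otherwise, draw a *background* example from a fixed law. Its input has the form $ze_0/(3B)$, with position $|z|\le2B$.

Write the relevant part of a predictor as $\beta=3B(we_0+k^{-1/2}\sum_ju_je_j)$, and let $H(w)$ be the background's contribution to the risk. When $u_j=\omega_ju$ for all $j$, the risk is the convex function
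$$\Phi(w,u)=H(w)+p\Big[\tfrac{1+\alpha}2\ell(w\tau-\delta u)+\tfrac{1-\alpha}2\ell(w\tau+\delta u)\Big].$$

**Lemma 3.** *Let $\Phi_0=\inf_w\Phi(w,0)$. Suppose that $\Phi(1,1)\le L'$, that $\Phi_0\ge\Phi(1,1)+\gamma$ with $\gamma>0$, and that $n\le k/(72p\alpha^2)$. Then $E_n(9B,d,L')\ge\gamma/2$.*

*Proof.* The function
$$J(r)=\Phi_0-\min_{w^2+u^2\le r^2}\Phi(w,u)$$
is concave and nondecreasing, and $J(3/2)\ge\gamma$. Hence $J(3)\ge\gamma$ and $J(6)\le3J(3)$. For every $\omega$, we have $R^*_{9B}\le\Phi_0-J(3)\le L'$.

Draw $\omega$ uniformly. Let $m_j$ be the posterior mean of $\omega_j$, and let $\mu^2=k^{-1}\sum_jm_j^2$. Conditioning on the other signs and comparing with a fair $\zeta$ shows that the mutual information between $\omega_j$ and the sample is at most $np\alpha^2/k$. By Pinsker's inequality, this information is at least $\mathbb Em_j^2/2$. Thus $\mathbb E\mu\le1/6$.

Consider an output of norm at most $18B$, so that $w^2+k^{-1}\sum_ju_j^2\le36$. Put $\psi(u)=\Phi(w,u)-\Phi(w,0)$. The posterior of $\omega_j$ is a mixture of a point mass, with weight $|m_j|$, and a fair sign. Under a fair sign, $u_j=0$ is optimal by convexity. The posterior expected risk is therefore at least
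$$\Phi(w,0)+\frac1k\sum_j|m_j|\,\psi(\operatorname{sign}(m_j)u_j).$$

If $\mu>0$, the weights $|m_j|/(k\mu)$ sum to at most one. Since $\psi$ is convex and $\psi(0)=0$, the second term is at least $\mu\psi(\bar u)$, where $\bar u=\sum_jm_ju_j/(k\mu)$. By Cauchy–Schwarz, $w^2+\bar u^2\le36$. So the posterior expected risk is at least
$$(1-\mu)\Phi(w,0)+\mu\Phi(w,\bar u)\ge\Phi_0-\mu J(6).$$
This last bound also holds when $\mu=0$. The expected excess risk is thus at least $(1-3\mathbb E\mu)J(3)\ge\gamma/2$. $\square$

*Choice of parameters.* Pick an operating point and an admissible width for which the ratio in (3) is at least $162n$. By reflection, assume $g>0$. Put
$$A=a+\min\{D,g\delta\},\qquad k=\min\{d-1,\lfloor B^2/\delta^2\rfloor\}.$$
Then $k\delta^2\ge\frac12\min\{B^2,d\delta^2\}$. Choose
$$(\tau,\alpha,p)=\begin{cases}\big(t,\ \frac{3A}{g\delta},\ \frac{\varepsilon}{8A}\big)&\text{if }g\delta\ge3A,\\[4pt]\big(t+\delta,\ 1,\ \frac\varepsilon{8g\delta}\big)&\text{if }g\delta<3A.\end{cases}$$
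In both cases,
$$\frac k{72p\alpha^2}\ge\frac{kg^2\delta^2}{81\varepsilon A}\ge n.$$
Also $p\le\varepsilon/(8a)$, so $pb\le1/8$ and $|pg\tau|\le(M+\varepsilon)/8\le M/4$.

*Choice of background.* We arrange that $-pg\tau\in\partial H(1)$. If $\tau\ne0$, take an operating point $(\ell_1,t_1,g_1)$ whose pull has sign opposite to $\tau$ and satisfies $|t_1g_1|\ge Mb_1/2$. Give the loss $\ell_1$ at position $t_1$ probability $p_1=|pg\tau|/|t_1g_1|$. Then $p_1b_1\le1/2$. If $\tau=0$, omit this example.

The remaining probability goes to a law with zero average pull and average loss at most $6L$. To construct it, take $\ell_0\in\mathcal L$ that is at most $L$ somewhere on $[-B,B]$, and minimize it over $[-2B,2B]$. If zero is a subgradient at the minimizer, use that position alone.

Otherwise, up to reflection, the minimizer is $2B$, and subgradients $g_2$ at $2B$ and $g_3$ at $-2B$ satisfy $g_3\le g_2<0$. Convexity gives $|g_2|\le L/B$ and $\ell_0(-2B)\le L+4B|g_3|$. Weight the positions $2B$ and $-2B$ in the ratio $1:g_2/g_3$. Their pulls cancel, and their average loss is at most $6L$.

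*Conclusion.* With this background, $H(1)+p\ell(t)\le7L$. The subgradient inequalities give
$$\Phi(w,0)\ge H(1)+p\ell(t)+pg(\tau-t)\qquad\text{for all }w.$$
In the second case, $\Phi(1,1)=H(1)+p\ell(t)$ and $pg(\tau-t)=\varepsilon/8$. In the first case, $D\le A$ and $(\ell(t+\delta)-\ell(t-\delta))/2\ge g\delta-D$, so
$$\Phi(1,1)\le H(1)+p\ell(t)-p(\alpha g\delta-2D)\le H(1)+p\ell(t)-\varepsilon/8.$$
Lemma 3 now applies with $\gamma=\varepsilon/8$ and $L'=7L$. $\square$

## 3. Regression and Classification

### 3.1. Setup

We evaluate (3) for the hinge loss $(1-yt)_+$ with $y=\pm1$, and for the regression losses $|t-y|^q$ with $|y|\le1$ and $q\ge1$. The zero predictor has risk at most one, so $L=1$ places no restriction on the distribution. Throughout this section, $d\ge2$, $B\ge18$ and $L\le1$.

### 3.2. Learning Regimes

**Proposition 1 (Learning Curves).** *Let $L>0$. Whenever the expression in the table is at most $cL$, it equals $E_n(B,d,L)$ up to constant factors.*

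| Loss | Minimax excess risk |
|---|---|
| Hinge | $\sqrt{\dfrac{LB\min\{B,\sqrt d\}}n}$ |
| $q=1$ | $\min\Big\{\dfrac B{\sqrt n},\ \sqrt{\dfrac{LB\sqrt d}n}\Big\}$ |
| $1<q<2$ | $\min\Big\{\dfrac{L^{1-1/q}B}{\sqrt n},\ \Big(\dfrac{L^qB^{2q}d^{2-q}}{n^2}\Big)^{1/(2+q)},\ \dfrac{B^qd}n\Big\}$ |
| $q\ge2$ | $\min\Big\{\sqrt{\dfrac{LB^q}n},\ \dfrac{B^qd}n\Big\}$ |

A natural guess is that the curve is the smaller of two simpler ones: the dimension-free curve, and the two-dimensional curve at sample size $n/d$. Taking $L=1$ shows when this guess is right.

- **Large exponents.** For $q\ge2$ the guess is correct.
- **Hinge and absolute losses.** The guess is $\sqrt{B\min\{B,d\}/n}$, which is too large by a factor of $B^{1/4}$ when $d\asymp B$. For $d\le B^2$, the hardest examples have loss of order $B/\sqrt d$, and the excess risk grows as $d^{1/4}$.
- **Intermediate exponents.** For $1<q<2$, the mixed regime has its own slope. On a log-log plot against $n$, the successive slopes are $-1/2$, $-2/(2+q)$ and $-1$.

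*Proof of Proposition 1.* We compute $\mathcal N_\varepsilon$ for $B\ge2$ and $\varepsilon\le cL$. Let $Q$ denote the ratio in (3).

For regression, put $r=|t-y|$. The points $y=1$, $t=1\pm L^{1/q}/2$ show that $M\gtrsim L^{1-1/q}\ge L$. Since $|t|\le1+r$, it follows that $a\asymp\varepsilon(1+r^q/L)$.

First let $\delta\le2r$. For $q>1$ we have $D\asymp r^{q-2}\delta^2$, and hence
$$Q\lesssim\min\Big\{\frac{r^{2q-2}B^2}{\varepsilon a},\ \frac{dr^q}\varepsilon\Big\}.$$
For $q=1$ we have $Q\lesssim\min\{B^2,dr^2\}/(\varepsilon a)$. When $L^{1/q}\le r\le B$, these bounds are attained up to constants at the admissible widths $\delta=r\sqrt{\varepsilon/L}$ and $\delta=r$, respectively. Other values of $r\in[0,B+1]$ give no larger order.

Next let $\delta>2r$. Then $D\ge\delta^q/2$, so $Q\lesssim\min\{\delta^{q-2}B^2,d\delta^q\}/\varepsilon$. Admissibility forces $\delta^q\gtrsim\varepsilon$. This bound is therefore dominated by the previous ones at $r=\max\{\delta,L^{1/q}\}$. Thus
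$$\mathcal N_\varepsilon\asymp\begin{cases}\displaystyle\max_{L^{1/q}\le r\le B}\min\Big\{\frac{Lr^{q-2}B^2}{\varepsilon^2},\frac{dr^q}\varepsilon\Big\},&q>1,\\[10pt]\displaystyle\frac L{\varepsilon^2}\max_{L\le r\le B}\min\Big\{\frac{B^2}r,dr\Big\},&q=1.\end{cases}\tag{12}$$

For the hinge loss, it suffices to take $y=1$ and $t\le1$. We have $M_-\ge1$ and $L/3\le M_+\le L$, so $M\asymp L$. With $r=1+|t|$, we get $a\gtrsim|g|\varepsilon r/L$, and the two sides have the same order when $g=-1$.

For $\delta\le2r$, this gives $Q\lesssim L\min\{B^2/r,dr\}/\varepsilon^2$, which is attained up to constants at $t=1-r$, $\delta=r$. For $\delta>2r$, we have $D\ge\delta/4$ and $Q\lesssim\min\{B^2/\delta,d\delta\}/\varepsilon$. So the second line of (12) holds with the range $1\le r\le B$.

For $q\ge2$, the maximum in (12) is at $r=B$. In the other cases it is at the crossing of the two terms, clipped to the allowed range. The crossing is $r=B\sqrt{L/(d\varepsilon)}$ for $1<q<2$, and $r=B/\sqrt d$ for the absolute and hinge losses.

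Solving $\mathcal N_\varepsilon\asymp n$ gives the table. Its entries change only by constant factors when $B$, $L$ or $n$ do. The proposition follows by applying Theorem 1(a) at $(2B,d,L)$ and Theorem 1(b) at $(B/9,d,L/7)$. $\square$

### 3.3. Least Squares

For the squared loss, we can describe the curve at every sample size.

**Proposition 2 (Four Regimes).** *For $q=2$, all $n\ge1$ and all $L\in[0,1]$,*
$$E_n(B,d,L)\asymp\min\Big\{1,\ \frac{B^2}n+B\sqrt{\frac Ln},\ \frac{B^2d}n\Big\}.\tag{13}$$

As $n$ grows, the excess risk is successively of order $1$, $B^2/n$, $B\sqrt{L/n}$ and $B^2d/n$. The transitions occur near $n=B^2$, $B^2/L$ and $B^2d^2/L$.

This is the distribution-free counterpart of the curve that Liang & Srebro (2010, Eq. 26) conjectured for Gaussian data, with $L$ in the role of the noise variance. The first three regimes have the form they proposed. The fourth has $B^2$ in place of $L$, because large residuals can concentrate on rare inputs.

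*Proof of Proposition 2.* If $L\ge CB^2/n$, the claim is contained in Proposition 1. Otherwise the right side of (13) has order $\min\{1,B^2/n\}$. The upper bound then follows from the zero predictor and from monotonicity of $E_n$ in $L$.

For the lower bound, apply Lemma 3 at norm $B_0=B/9$, with
$$k=\alpha=1,\qquad\tau=\delta=B_0,\qquad\ell(t)=t^2,\qquad p=\min\{1/(72n),B_0^{-2}\}.$$
Let the background have label $1$ and position $1$. Then $\Phi(1,1)=0$, while
$$\Phi_0=\inf_w\big[(1-p)(w-1)^2+pB_0^2w^2\big]\ge pB_0^2/3.\qquad\square$$

## 4. Discussion

One line of work since Liang & Srebro (2010) keeps the squared loss and makes assumptions on the inputs. For Gaussian or well-concentrated data, it has produced accurate risk formulas for ridge regression (Cheng & Montanari, 2024) and sharp noise-dependent bounds (Zhou et al., 2024). Theorem 1 is less precise about any single distribution, but it covers all bounded input distributions and all convex losses.

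A second line gives distribution-free upper bounds from a global property of the loss. Examples include smoothness (Srebro et al., 2010), a modulus of convexity (Bartlett et al., 2006) and exp-concavity (Koren & Levy, 2015). Lower bounds that track both norm and dimensionality have been studied one loss at a time, as in Hazan et al. (2014) for the logistic loss.

For least squares, Shamir (2015) proved a large-sample lower bound of order $(d+B^2)/n$ for norm-bounded linear predictors, while the known upper bound was $B^2d/n$. Vaškevičius & Zhivotovskiy (2023) highlighted this gap and showed that constrained least squares can incur $d^{3/2}/n$ when $B\asymp\sqrt d$. By Proposition 2, the minimax rate there is $d^2/n$ for $n\gtrsim d^3$. To our knowledge, the general characterization, this lower bound and the mixed regimes in Proposition 1 are new.

Several ingredients of the proofs have earlier sources. The density $\rho$ is a Gibbs posterior (Catoni, 2007), and Gopi et al. (2022) analyzed its regularized form through Wasserstein stability for Lipschitz losses. Stein kernel bounds such as (8) are standard in one dimension (see Saumard, 2019). Lemma 3 is a form of Assouad's (1983) method, and holding the predictor at a large norm with auxiliary examples follows the constructions of Hazan et al. (2014) and Shamir (2015). The main new step is Lemma 2. It shows that any leave-one-out cost beyond the covariance term is controlled by the same operating points that generate the lower bound.

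The result has limits. It concerns norm-bounded linear predictors, and nonlinear predictors can do better (Vaškevičius & Zhivotovskiy, 2023). It covers accuracies below a constant multiple of $\min\{L,M\}$. Its two bounds use norms that differ by a constant factor, which is harmless in Section 3 but matters for losses that grow exponentially. Finally, we have shown that the mean of $\rho$ is optimal. Whether its mode, the regularized empirical risk minimizer, is also optimal for every convex loss remains open.

## References

Assouad, P. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296:1021–1024, 1983.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

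Bousquet, O. and Elisseeff, A. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Catoni, O. *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics, 2007.

Cheng, C. and Montanari, A. Dimension free ridge regression. *Annals of Statistics*, 52, 2024.

Gopi, S., Lee, Y. T., and Liu, D. Private convex optimization via exponential mechanism. In *Conference on Learning Theory*, 2022.

Hazan, E., Koren, T., and Levy, K. Y. Logistic regression: Tight bounds for stochastic and online optimization. In *Conference on Learning Theory*, 2014.

Koren, T. and Levy, K. Y. Fast rates for exp-concave empirical risk minimization. In *Advances in Neural Information Processing Systems*, 2015.

Liang, P. and Srebro, N. On the interaction between norm and dimensionality: Multiple regimes in learning. In *International Conference on Machine Learning*, 2010.

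Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

Saumard, A. Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. *Bernoulli*, 25, 2019.

Shamir, O. The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research*, 16:3475–3486, 2015.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems*, 2010.

Vaškevičius, T. and Zhivotovskiy, N. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29, 2023.

Zhou, L., Koehler, F., Sutherland, D. J., and Srebro, N. Optimistic rates: A unifying theory for interpolation learning and regularization in linear regression. *ACM/IMS Journal of Data Science*, 1, 2024.
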